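# A Short Proof of the Multi-word CAS Lower Bound under Pairwise Disjoint-Access Parallelism

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-word compare-and-swap ($k$-CAS) conditionally updates $k$ memory words in one atomic operation. Guerraoui, Kogan, Marathe and Zablotchi proved that, with $n>k$ processes, any deterministic, lock-free, disjoint-access-parallel (DAP) implementation of $k$-CAS from read, write and CAS has an execution in which one call performs CAS on at least $k$ locations. Here, as in their proof, DAP is pairwise: concurrent calls on disjoint sets of words access no common location.

We give a short proof of this theorem. For $k\ge2$, it uses three calls and no valency argument, and it shows that no implementation satisfies the hypotheses. The case $k=1$ is the classical impossibility of read/write consensus. We also show that if DAP is required only in two-call executions, which existing algorithms achieve, an uncontended call must still change $k$ locations, by write or by CAS.

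## 1 Introduction

Multi-word compare-and-swap (MCAS) lets a concurrent data structure change several words at once. It is usually built in software from single-word CAS [6, 7, 9]. Since CAS is expensive, it is natural to ask how many locations a call must apply it to.

Guerraoui, Kogan, Marathe and Zablotchi [6] showed that the answer is at least $k$ for lock-free DAP implementations with more than $k$ processes. Their proof runs one call against $k$ others, each of which shares one word with it. It defines valency relative to subsets of these calls, analyzes critical states in four cases, and builds an execution through a sequence of such states. It then counts the locations on which the calls meet.

We replace these steps with one observation. Suppose that a call $c_0$ runs alone, and that two mutually disjoint calls each share a word with it. Wherever we pause $c_0$, the two calls must agree on whether it has taken effect. Their common answer therefore changes at a single step of $c_0$. That step touches one location, and DAP does not allow both calls to look there. This way of probing a solo run comes from Guerraoui and Kapałka's work on transactional memory [5].

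The argument shows that, for $k\ge2$, the theorem holds because lock-freedom and pairwise DAP are incompatible. We therefore add a bound that applies to existing algorithms: under a much weaker form of DAP, an uncontended call changes at least $k$ locations.

The meaning of DAP matters here. The paper [6] refers to Israeli and Rappoport [9], whose notion is often formalized transitively, through paths of conflicting calls. However, the condition that [6] spells out and uses is pairwise. Its final contradiction comes from two disjoint calls that share a location while both conflict with a third call. We prove the theorem under this same condition.

Section 2 gives the model, and Section 3 contains the whole proof. Section 4 gives the bound for uncontended calls. We discuss related work in Section 5 and conclude in Section 6. The optional appendix examines other definitions. The theorem remains true if DAP forbids only the sharing of CAS locations (Appendix A.1). It becomes false, given unbounded memory, if DAP permits sharing along chains of conflicting processes (Appendix A.2).

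## 2 System Model

We consider $n$ deterministic asynchronous processes that share memory through atomic read, write and CAS. A *step* is an invocation, a response, or one primitive applied to one location. Invocations and responses access no location. A *state* consists of the memory contents and the local states of the processes.

A call to $k$-CAS names $k$ words, its *targets*, with an expected value and a new value for each. If all targets hold their expected values, the call installs the new values and *succeeds*. Otherwise it changes nothing and *fails*. As in [6], there are enough words (at least $k^2$) to form the calls below.

All implementations are linearizable. An implementation is *lock-free* if infinitely many calls return in every infinite execution. In particular, a call that runs alone from any reachable state returns.

**Definition 1 (DAP).** An implementation is *DAP* if, in every execution, two concurrent calls with disjoint sets of targets access no common location.

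## 3 Impossibility

We use the family of calls from [6].

**Definition 2 (Star).** A *star* consists of a *center* $c_0$, with targets $a_1,\dots,a_k$, and *leaves* $c_1,\dots,c_k$. The leaves have pairwise disjoint sets of targets, and $c_i$ shares exactly $a_i$ with the center. Every call expects the initial values of its targets and replaces each with a different value. Process $p_i$ performs $c_i$.

**Lemma 3.** *In an execution consisting of calls from a star, all leaves that return have the same result. If the center returns, its result is the opposite one.*

*Proof.* The first call in a linearization succeeds. If it is the center, it changes a target of every leaf, so the leaves fail. If it is a leaf, it changes a target of the center. The center then fails and changes nothing, so the leaves succeed. ∎

**Lemma 4.** *For $k\ge2$ and $n\ge3$, no implementation of $k$-CAS is both lock-free and DAP.*

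*Proof.* Suppose that one is. Run $c_0$ alone from the initial state until it returns, and let $S_0,\dots,S_m$ be the successive states. For a leaf $c_i$ running alone from $S_t$, let $F_i(t)$ be the set of locations it accesses, and let $r_i(t)$ be its result. We claim that, for every $t$,

$$F_1(t)\cap F_2(t)=\emptyset \qquad\text{and}\qquad r_1(t)=r_2(t). \tag{1}$$

From $S_t$, invoke $c_1$ and $c_2$, run $c_1$ until it returns, and then run $c_2$ until it returns. By DAP, $c_2$ accesses nothing in $F_1(t)$, so it behaves exactly as it does alone from $S_t$. This gives the first part of (1), and Lemma 3 gives the second. Write $r(t)$ for the common result.

A leaf running from $S_0$ is the only call, so $r(0)$ is success. In $S_m$ the center has succeeded, so $r(m)$ is failure. Hence $r(t)\ne r(t+1)$ for some $t$.

The step from $S_t$ to $S_{t+1}$ accesses at most one location. By (1), there is $i\in\{1,2\}$ such that it accesses nothing in $F_i(t)$. Then $c_i$ behaves identically from $S_t$ and from $S_{t+1}$, so $r(t)=r(t+1)$, a contradiction. ∎

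**Theorem 5** (Guerraoui et al. [6]). *Let $n>k\ge1$. Every lock-free DAP implementation of $k$-CAS for $n$ processes has an execution in which some call performs CAS on at least $k$ locations.*

*Proof.* For $k\ge2$ we have $n\ge3$, so the statement follows from Lemma 4.

For $k=1$, we use the classical fact that two deterministic processes cannot solve consensus wait-free with reads and writes alone [8, 11]. Let $p_0$ and $p_1$ write their inputs to registers and then perform $c_0$ and $c_1$. Each call returns by lock-freedom, and exactly one succeeds by Lemma 3. The process that succeeds decides its own input, and the one that fails decides the other's, which has already been written. This solves consensus, so some call performs a CAS in some execution. ∎

The proof of Lemma 4 needs only that calls running alone return and that a step accesses at most one location. The lemma therefore also holds for obstruction-free implementations with arbitrary single-location primitives. For completeness, Appendix A.1 proves the case $k=1$ without citation.

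## 4 The Cost of an Uncontended Call

Say that an implementation is *two-call DAP* if it satisfies Definition 1 in the executions that contain only two calls. We keep the notation of Lemma 4.

**Proposition 6.** *Let $n>k$, and consider a lock-free, two-call DAP implementation of $k$-CAS. When $c_0$ runs alone from the initial state, it changes at least $k$ locations. If it applies no plain write to a location in $F_1(0)\cup\dots\cup F_k(0)$, then it performs a successful CAS on at least $k$ locations.*

*Proof.* For $t=0$, the argument for (1) involves only two calls, and it applies to any two leaves. So $F_1(0),\dots,F_k(0)$ are pairwise disjoint. Each leaf $c_i$ succeeds from $S_0$ and fails from $S_m$, so these states differ at some location in $F_i(0)$. This gives $k$ distinct changed locations. A location that is changed without a plain write is changed by a successful CAS. ∎

Both hypotheses hold for the algorithm of Harris et al. [7] and for the volatile algorithm of [6], when memory is not reclaimed. In these algorithms, a call that meets no conflict accesses only its targets and its own descriptors, and it uses plain writes only to initialize those descriptors. Among implementations that satisfy both hypotheses, the uncontended cost of $k+1$ CASes achieved in [6] is thus within one of optimal.

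## 5 Related Work

**Multi-word CAS.** Israeli and Rappoport [9] introduced disjoint-access parallelism, and Harris et al. [7] gave a practical lock-free MCAS. Theorem 5 and the star are due to Guerraoui et al. [6]. Unno et al. [12] have since improved the performance of MCAS under contention. We know of no other proof of Theorem 5.

**Transactional memory.** The closest argument to ours is Guerraoui and Kapałka's proof that obstruction-free transactional memory cannot be strictly DAP [5]. It pauses a transaction at the step that makes it visible and probes it with two disjoint transactions. Kuznetsov and Ravi [10] use the same technique for wait-free read-only transactions. We borrow the technique but use neither result. Our contribution is to apply it to $k$-CAS, where Lemma 3 directly forces the two probes to agree, and to observe that this settles Theorem 5.

Attiya, Hillel and Milani [2] prove a linear lower bound on the writes of read-only transactions under a transitive condition called *weak DAP*. Proposition 6 is similar in spirit.

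**General techniques.** Appendix A.1 is the standard valency argument [3, 8, 11], applied to the whole star at once. Appendix A.2 combines adopt-commit objects [4] with conciliators, as in Aspnes's framework [1]. It selects CAS locations using the standard coloring of the Kneser graph of pairs.

## 6 Conclusion

Under pairwise DAP, the lower bound for lock-free $k$-CAS with $k\ge2$ follows from three calls and one decisive step. The same calls show that, under two-call DAP, an uncontended call changes $k$ locations. Whether $k$ locations must be accessed *by CAS* under the weak DAP of [2], with plain writes unrestricted, is a separate question. Neither the argument of [6] nor ours answers it.

## A Appendix

### A.1 Forbidding only shared CAS locations

Definition 1 can be weakened to say only that concurrent calls with disjoint targets never both perform CAS on one location. This version allows, for example, locations that every call reads. Theorem 5 still holds, by the following lemma, which assumes no form of DAP.

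**Lemma 7.** *Let $n>k\ge1$. Every lock-free implementation of $k$-CAS has a reachable state in which all calls of a star are about to perform CAS on the same location.*

*Proof.* Invoke all $k+1$ calls. By lock-freedom, every continuation is finite. Call the result of $c_0$ the *outcome*. By Lemma 3, the result of any one call determines it. Both outcomes are possible, since we may run either $c_0$ or $c_1$ to completion first.

Take steps that keep both outcomes possible for as long as such steps exist. We reach a state $S$ in which no call has returned, every next step fixes the outcome, and each outcome is fixed by some next step.

Let $x$ and $y$ be next steps, of processes $p$ and $q$, that fix opposite outcomes. Two states with opposite fixed outcomes cannot agree on both the memory and the local state of some process, because that process would obtain the same result alone from either. Therefore:

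- The steps $x$ and $y$ access a common location, since otherwise $Sxy=Syx$.
- The step $x$ is not a read, since otherwise $Sxy$ and $Sy$ agree on the memory and on $q$.
- The step $x$ is not a write, since otherwise $Syx$ and $Sx$ agree on the memory and on $p$.

So $x$ is a CAS on the location that $y$ accesses, and the same holds with $x$ and $y$ exchanged. This applies to every pair of steps with opposite outcomes. As both outcomes occur, all next steps are CASes on one location. ∎

For $k=1$, the lemma gives the required CAS. For $k\ge2$, letting $c_1$ and $c_2$ take their next steps violates the weakened condition.

### A.2 Permitting sharing along chains of conflicts

Join two processes by an edge if they have invoked calls with a common target, and call them *linked* if a path connects them. An implementation is *process-transitively DAP* if, in every execution, only linked processes access a common location. When each process makes one call and all calls overlap, as in the proof in [6], being linked means being connected in the conflict graph of the calls.

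**Proposition 8.** *Let $k\ge2$ and $n=k+1$, and allow unboundedly many locations of unbounded size. There is a lock-free, process-transitively DAP implementation of $k$-CAS that performs CAS on only $k-1$ locations in total.*

*Proof.* We use three known constructions.

- **(a)** The algorithm of [7], with all descriptors freshly allocated and never reclaimed, is a lock-free linearizable $k$-CAS. It is process-transitively DAP, because a process reaches other calls' targets and descriptors only by helping along chains of common targets.
- **(b)** Every deterministic object has a wait-free linearizable implementation from registers and $n$-process consensus objects [8].
- **(c)** An *adopt-commit* object has a wait-free implementation from registers [4]. Each caller proposes a value and obtains a proposed value, marked *adopt* or *commit*. If all proposals are equal, every caller commits. If some caller commits $v$, every caller obtains $v$.

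Replace each location of (a) by its own copy of (b). It remains to implement the consensus objects. Number the processes $1,\dots,n$, and let $L_1,\dots,L_{n-2}$ hold initially empty tables. These $k-1$ locations are the only ones on which we perform CAS.

Each consensus object $o$ has one flag per process and its own sequence of adopt-commit objects. To propose $v$, a process raises its flag and executes rounds $r=1,2,\dots$:

1. Propose $v$ to the $r$-th adopt-commit object, and replace $v$ by the value obtained. If it is committed, return it.
2. Read the flags of $o$. Let $V$ be the set of processes whose flags are raised, and let $j=\min(\min V,\,n-2)$.
3. Read $L_j$. If it has no entry for $(o,r)$, try to add the entry $v$ by CAS. Repeat until an entry is present, and replace $v$ by it.

*Safety.* Every value held by a process is a proposal. Let $r$ be the first round in which a value $v$ is committed in $o$. Every process that finishes line 1 of round $r$ holds $v$, so all entries for $(o,r)$ equal $v$. Every process that finishes line 1 of round $r+1$ then commits $v$.

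*Lock-freedom.* Consider an infinite execution in which only finitely many consensus invocations return. There are then finitely many invocations, so the flags eventually stop changing. Choose $r$ larger than every round entered by that time. In round $r$ of any object, all processes that reach line 2 read the same $V$, and they obtain the same entry in line 3. Hence no process passes round $r+1$.

Only finitely many entries are therefore added. A CAS in line 3 fails only when an entry has been added, so every consensus invocation takes finitely many steps.

It follows that every infinite execution either completes infinitely many consensus invocations or takes infinitely many steps outside them. By (b) and (a), infinitely many calls return.

*DAP.* The registers that simulate a location $x$ are accessed only by processes that begin an access to $x$ in (a), and these processes are linked.

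A process that reaches line 2 did not commit, so another process had raised its flag and proposed. Thus $|V|\ge2$, and all members of $V$ are linked to the process. Any two such sets with the same $j$ intersect. If $j<n-2$, both contain $j$. If $j=n-2$, both are subsets of $\{n-2,n-1,n\}$ of size at least two. Hence any two processes that access $L_j$ are linked. ∎
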